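# A Short Proof of the Corrected Heidari–Shirani–Pradhan Conditions for Multiple-Access Channel with Correlated Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lossless transmission of three correlated memoryless sources over a Multiple-Access Channel (MAC) with finite alphabets is considered. We give a short proof of the sufficient conditions of Heidari, Shirani and Pradhan for sources with a $q$-additive common part. One estimate covers all error events, and no typical sets are used. The 2016 statement is amended in two ways. Inequalities with a positive left-hand side are taken to be strict. For odd $q$, we include the further inequalities stated by Heidari and Pradhan in 2019; for $q=2$, none is added. Two examples show that the statement is false if either amendment is dropped.

## I. Introduction

Separate source and channel coding is optimal for a single link, but it can fail when correlated sources share a MAC. In this problem each transmitter sees one source, and the receiver must recover all of them. Cover, El Gamal and Salehi (CES) [1] improved on separation by drawing codewords conditionally on the source sequences and superimposing them on a codeword for the common part. Dueck [2] showed that the resulting conditions are not necessary.

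With three users, algebraic relations among the sources can also be exploited. Heidari, Shirani and Pradhan [3] combined the CES scheme with a linear code shared by the encoders, in the spirit of Körner and Marton [4]. Their main result, [3, Theorem 1], gives sufficient conditions for reliable transmission. Its proof is written out when one source is the sum of the other two and there are no univariate common parts. That proof has four cases. Each requires a count of typical sequences, followed by the conversion of an entropy bound into a mutual information bound. Heidari and Pradhan [5, Theorem 1] later gave a version with more inequalities when the field size $q$ is odd, again using a typicality decoder.

Several methods avoid typicality. Bounding the error of an optimal decoder by likelihood ratios is classical [6]; see also the random-coding union bound [7]. For the MAC with correlated sources, error exponents are derived in [8] and one-shot bounds in [9], [10]. In particular, Yassaee, Aref and Gohari [9] prove a one-shot form of the two-user CES theorem by averaging over competing codewords given the transmitted one. Yang, Chen and Qiu [11] point out that only the law of pairs of codewords matters. For linear codes with a common generator matrix, competitors are classified by linear dependence in [12].

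In this work we keep the random code of [3] and analyze it with the standard likelihood-ratio bound. The simplification comes from one property, which holds for the linear and superposition layers together: *the channel inputs of two source blocks are independent given the codewords they share.* The sum over competitors then reduces to the law of total probability. Every condition appears directly in the form
$$H(S|K)<I(X;Y|KC),$$
where $K$ lists the parts of the source that a competitor has right and $C$ lists their code symbols. This handles all the common parts at once, with no counting and no separate estimates for separate cases.

The statement printed in [3] cannot be proved literally. We show that it can fail when an inequality holds with equality. We also show that, for every odd prime $q$, it can fail even when all its inequalities are strict; we have not found this in the literature. We therefore prove the conditions of [3] for $q=2$ and those of [5] for every prime $q$, with strict inequality wherever the left-hand side is positive.

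Section II gives the definitions, and Section III describes the layers of the scheme. The theorem and the code are in Section IV, the counterexamples in Section V, and the conclusion in Section VI. The error analysis is Appendix A.

## II. Preliminaries and Problem Statement

### A. Notations

All alphabets are finite, and logarithms are to base two. For a prime $q$, the field with $q$ elements is $\mathbb F_q$. We write $S=(S_1,S_2,S_3)$, $X=(X_1,X_2,X_3)$, and $T_{\mathcal A}=(T_a)_{a\in\mathcal A}$ for an index set $\mathcal A$. Bold letters denote sequences of length $n$, or matrices. For sequences, $p(\cdot|\cdot)$ is the product of the corresponding single-letter probabilities.

### B. Three-User MAC with Correlated Sources

The source is i.i.d. with law $p(s)$, and the channel is memoryless with law $p(y|x)$. A code of length $n$ has encoders $f_i:\mathcal S_i^n\to\mathcal X_i^n$, $i=1,2,3$, and a decoder $g$ that estimates $\mathbf S$ from $\mathbf Y$.

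**Definition 1.** The source can be *reliably transmitted* if, for every $\epsilon>0$, some code has $P\{g(\mathbf Y)\ne\mathbf S\}\le\epsilon$.

A *block* is a sequence $\mathbf s=(\mathbf s_1,\mathbf s_2,\mathbf s_3)$ with $p(\mathbf s)>0$.

### C. Common Parts

**Definition 2** ([13], [3]). The *common part* of several random variables is a variable that is almost surely a function of each of them and, subject to this, takes the largest number of values with positive probability.

Let $W_{ij}=W_{ji}$ be the common part of $S_i,S_j$, and let $W_{123}$ be that of all three sources. The pair $(W_{ij},W_{123})$ is a function of $S_i$ and also of $S_j$. By maximality, $W_{123}$ is therefore a function of $W_{ij}$.

**Definition 3** ([3]). A *$q$-additive common part* is a triple of nonconstant $\mathbb F_q$-valued variables $(T_1,T_2,T_3)$ such that $T_i$ is a function of $S_i$ and $T_3=T_1+T_2$ almost surely.

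## III. The Layers of the Scheme

Let $(V_1,V_2)$ be uniform on $\mathbb F_q^2$, and put $V_3=V_1+V_2$. With $U_{ij}=U_{ji}$, the joint law of all the variables is
$$
p(s)\,p(v_1,v_2)\,p(u_{123})\prod_{b\in\{12,13,23\}}p(u_b|w_bu_{123})\;\prod_{i=1}^3p(x_i|s_iu_{123}u_{ij}u_{ik}v_i)\;p(y|x),\tag{1}
$$
where $\{i,j,k\}=\{1,2,3\}$ in the second product. In particular, $(V_1,V_2)$ is independent of the sources. This is used in the proof in [3] and is explicit in [5, Definition 10].

Define the row vectors
$$\ell_1=(1,0),\qquad \ell_2=(0,1),\qquad \ell_a=(1,a-2)\quad(3\le a\le q+1).$$
Every nonzero vector of $\mathbb F_q^2$ is a multiple of exactly one of them. Put
$$T_a=\ell_a(T_1,T_2)^{\mathsf T},\qquad V_a=\ell_a(V_1,V_2)^{\mathsf T}.$$
For $a\le3$ these are the variables already defined. Those with $a>3$ are used only in the analysis.

The scheme consists of *layers*. Each layer has a *key*, which is a function of $S$, and a *symbol*. Its *parents* are the layers whose symbols it is conditioned on in (1).

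| Key | Symbol | Parents |
|---|---|---|
| $T_a$, $1\le a\le q+1$ | $V_a$ | none |
| $W_{123}$ | $U_{123}$ | none |
| $W_{ij}$ | $U_{ij}$ | $U_{123}$ |
| $S_i$ | $X_i$ | $U_{123},U_{ij},U_{ik},V_i$ |

We call the layers in the first row *linear*. By Section II-C, the key of a layer determines the keys of its parents.

## IV. Sufficient Conditions

**Theorem 1.** *Let $(T_1,T_2,T_3)$ be a $q$-additive common part for a prime $q$, and fix a law of the form (1). Suppose that for all distinct $i,j,k\in\{1,2,3\}$, all $\mathcal A\subseteq\{1,\dots,q+1\}$ and all $\mathcal B\subseteq\{12,13,23\}$,*

$$H(S_i|S_jS_k)\le I(X_i;Y|S_jS_kU_{123}U_{12}U_{13}U_{23}V_1V_2V_3X_jX_k),\tag{2}$$

$$H(S_iS_j|S_kW_{\mathcal B}T_{\mathcal A})\le I(X_iX_j;Y|S_kW_{\mathcal B}U_{123}U_{ik}U_{jk}U_{\mathcal B}T_{\mathcal A}V_kV_{\mathcal A}X_k),\tag{3}$$

$$H(S|W_{123}W_{\mathcal B}T_{\mathcal A})\le I(X;Y|W_{123}W_{\mathcal B}U_{123}U_{\mathcal B}T_{\mathcal A}V_{\mathcal A}),\tag{4}$$

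$$H(S|T_{\mathcal A})\le I(X;Y|T_{\mathcal A}V_{\mathcal A}),\tag{5}$$

*with strict inequality whenever the left-hand side is positive. Then the source can be reliably transmitted.*

*Remark 1.* In [3], $\mathcal A$ ranges over the subsets of $\{1,2,3\}$. For $q=2$, the two lists of inequalities are thus identical. For every $q$, the list (2)–(5) is equivalent to (5a)–(5g) of [5], after changing the signs of $T_3$ and $V_3$. Indeed, $T_{\mathcal A}$ amounts to nothing, to one linear form in $(T_1,T_2)$, or to the whole pair.

*Proof.* The codebook is that of [3], [5].

**Codebook Generation:** Choose independent uniform matrices $\mathbf G\in\mathbb F_q^{n\times n}$ and $\mathbf D\in\mathbb F_q^{2\times n}$. For a block $\mathbf s$, let $\mathbf t$ be the matrix with rows $\mathbf t_1,\mathbf t_2$, and set
$$\mathbf V(\mathbf s)=\mathbf t\mathbf G+\mathbf D.$$
The codeword of the $a$th linear layer is $\ell_a\mathbf V(\mathbf s)=\mathbf t_a\mathbf G+\ell_a\mathbf D$.

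Next, go down the remaining rows of the table. For each layer and each value of its key sequence, draw one codeword from the layer's factor in (1), given the key sequence and the parents' codewords. Each draw uses its own independent random seed.

**Encoding:** From $\mathbf s_i$, transmitter $i$ looks up the codeword $\mathbf X_i(\mathbf s_i)$ and sends it. We write $\mathbf X(\mathbf s)$ for the triple of inputs.

**Decoding:** The receiver outputs a block $\mathbf s'$ that maximizes $p(\mathbf s')\,p(\mathbf y|\mathbf X(\mathbf s'))$.

The construction has two immediate properties.

- **(P1)** In every layer, the codeword depends on the block only through that layer's key sequence.
- **(P2)** For a fixed block $\mathbf s$, the codewords have the product law (1) conditioned on $\mathbf s$. Hence, averaged over the codebook, the source, its codewords and the channel output are i.i.d. with law (1).

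Appendix A shows that the error probability, averaged over the codebook, tends to zero as $n\to\infty$. For each $n$, some codebook does at least as well as the average. ∎

*Remark 2.* The proof never uses that the $T_i$ are nonconstant. Taking them constant, with inputs that ignore the $V_i$, gives the three-user CES conditions of [3, Proposition 1], under the same strictness convention.

## V. Counterexamples to the Unamended Conditions

This section shows that neither amendment can be removed, whatever code is used. It plays no part in the proof of Theorem 1.

We begin with the range of $\mathcal A$. Lemma 4 of [3] treats $\mathbf s_1\mathbf G$ and $\mathbf s_2\mathbf G$ as independent whenever $\mathbf s_1,\mathbf s_2$ are distinct and nonzero. For odd $q$, this overlooks proportional vectors. The next example turns the omission into a failure of the statement. As in [5, Example 2], the channel penalizes inputs that violate a linear relation.

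**Example 1.** Let $q$ be an odd prime and $\delta=1/24$. Let $S_1,S_2$ be independent and uniform on $\mathbb F_q$, let $S_3=S_1+S_2$, and take $T_i=S_i$. The inputs are $X_i=(Z_i,M_i)\in\mathbb F_q^2\times\{0,1\}$. The output $Y=(Y',Y'')$ has two components with independent noise:

- $Y'=Z_1-Z_2$ if $Z_1+Z_2=Z_3$. Otherwise $Y'$ is uniform on $\mathbb F_q^2$.
- $Y''=(M_1,M_2,M_3)$ with probability $\delta$. Otherwise $Y''$ is an erasure.

**Lemma 1.** *In Example 1, some law (1) satisfies (2)–(5) strictly for all distinct $i,j,k$, all $\mathcal B$ and all $\mathcal A\subseteq\{1,2,3\}$. Nevertheless, the source cannot be reliably transmitted.*

The reason is that a reliable code must satisfy $Z_1+Z_2=Z_3$ most of the time. This makes $\mathbf Y'$ nearly a function of $\mathbf S_1-\mathbf S_2$, which does not determine the sources.

The second example concerns strictness.

**Example 2.** Let $q$ be any prime, and let $S_1=S_2=S_3=(T_1,T_2)$ be uniform on $\mathbb F_q^2$, with $T_3=T_1+T_2$. The channel ignores $X_2$ and $X_3$. It outputs $X_1\in\mathbb F_q^4$ with probability $1/2$, and an erasure otherwise.

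**Lemma 2.** *In Example 2, some law (1) satisfies all of (2)–(5) as weak inequalities, but every code has error probability at least $3/16$.*

Lemmas 1 and 2 are proved in Appendices B and C.

## VI. Conclusion

The conditions of [3], amended as in Theorem 1, follow from one conditional independence property and one likelihood-ratio estimate. Each condition that the proof uses corresponds to a set of layers on which two source blocks can agree. Over $\mathbb F_q$, the blocks can agree in any of $q+1$ linear forms. The three forms held by the encoders suffice for $q=2$, but not in general for odd $q$.

## Appendix A: Proof of Theorem 1

The *agreement set* of two distinct blocks is the set $J$ of layers whose key sequences are the same for both. It contains the parents of each of its members. For a given $J$, let $K$ be the list of its keys and $C$ the list of its symbols. Let $\mathbf C(\mathbf s)$ be the corresponding codewords of $\mathbf s$.

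**Lemma 3.** *If $\mathbf s$ and $\mathbf s'$ have agreement set $J$, then $\mathbf X(\mathbf s)$ and $\mathbf X(\mathbf s')$ are independent given $\mathbf C(\mathbf s)=\mathbf C(\mathbf s')$.*

*Proof.* The equality is (P1); call the common value $\mathbf C$. Put $\mathbf V=\mathbf V(\mathbf s)$, $\mathbf V'=\mathbf V(\mathbf s')$ and $\Delta=\mathbf t'-\mathbf t$. Then $\mathbf V'=\mathbf V+\Delta\mathbf G$, and $\mathbf V$ is independent of $\mathbf G$ because $\mathbf D$ is uniform.

The linear layers in $J$ are indexed by $\mathcal A=\{a:\ell_a\Delta=0\}$. Since the vectors $\ell_a$ exhaust all directions, those with $a\in\mathcal A$ span the left null space of $\Delta$. So the column space of $\Delta$ is
$$\{d:\ell_ad=0\text{ for all }a\in\mathcal A\}.$$
The columns of $\Delta\mathbf G$ are independent and uniform on this space. Thus, given $\mathbf V$, the matrix $\mathbf V'$ is uniform subject to $\mathbf V'_{\mathcal A}=\mathbf V_{\mathcal A}$. In particular, $\mathbf V$ and $\mathbf V'$ are independent given $\mathbf V_{\mathcal A}$.

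In the other layers of $J$, both blocks use the same seeds $\Omega_0$. Outside $J$ their keys differ, so they use disjoint families of seeds $\Omega$ and $\Omega'$. Therefore
$$\Omega_0,\qquad(\mathbf V,\Omega),\qquad(\mathbf V',\Omega')$$
are mutually independent given $\mathbf V_{\mathcal A}$. The list $\mathbf C$ includes $\mathbf V_{\mathcal A}$, and it is a function of $(\mathbf V_{\mathcal A},\Omega_0)$ because $J$ contains the parents of its members. Hence $(\mathbf V,\Omega)$ and $(\mathbf V',\Omega')$ are independent given $\mathbf C$. Together with $\mathbf C$, they determine $\mathbf X(\mathbf s)$ and $\mathbf X(\mathbf s')$, respectively. ∎

**The hypothesis.** Every agreement set satisfies
$$H(S|K)<I(X;Y|KC).\tag{6}$$
Indeed, the two sides of (6) are those of

- (2), if the keys include two sources $S_j,S_k$, and hence every key except $S_i$;
- (3), if they include exactly one source $S_k$, and hence $W_{123},W_{ik},W_{jk},T_k$;
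- (4), if they include $W_{123}$ but no source;
- (5), if they do not include $W_{123}$, so that only linear layers remain.

Moreover, $H(S|K)>0$, since two distinct blocks have the same key sequences. So the inequality is strict by assumption.

**The estimate.** Fix an agreement set $J$. Let $E_J$ be the event that some block $\mathbf s'$, whose agreement set with $\mathbf S$ is $J$, satisfies
$$p(\mathbf s')\,p(\mathbf Y|\mathbf X(\mathbf s'))\ge p(\mathbf S)\,p(\mathbf Y|\mathbf X(\mathbf S)).$$
A decoding error implies one of these events, and their number is bounded independently of $n$.

Condition on $(\mathbf S,\mathbf C(\mathbf S),\mathbf X(\mathbf S),\mathbf Y)=(\mathbf s,\mathbf c,\mathbf x,\mathbf y)$, and let $\mathbf k$ be the value of $\mathbf K$. The source and the channel noise are independent of the codebook. So, by Lemma 3 and (P2), each competing input $\mathbf X(\mathbf s')$ has conditional law $p(\cdot|\mathbf s',\mathbf c)$. The conditional mean of $p(\mathbf y|\mathbf X(\mathbf s'))$ is therefore $p(\mathbf y|\mathbf s',\mathbf c)$.

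By (P1), $\mathbf S$ and $\mathbf C(\mathbf S)$ are independent given $\mathbf K$. Since $\mathbf s'$ also has keys $\mathbf k$,
$$\frac{p(\mathbf s')}{p(\mathbf s)}=\frac{p(\mathbf s'|\mathbf k)}{p(\mathbf s|\mathbf k)}=\frac{p(\mathbf s'|\mathbf k,\mathbf c)}{p(\mathbf s|\mathbf k)}.$$
The union bound and Markov's inequality now give
$$
P(E_J|\mathbf s,\mathbf c,\mathbf x,\mathbf y)\le\sum_{\mathbf s'}\frac{p(\mathbf s'|\mathbf k,\mathbf c)\,p(\mathbf y|\mathbf s',\mathbf c)}{p(\mathbf s|\mathbf k)\,p(\mathbf y|\mathbf x)}\le\frac{p(\mathbf y|\mathbf k,\mathbf c)}{p(\mathbf s|\mathbf k)\,p(\mathbf y|\mathbf x)}.\tag{7}
$$
The last step extends the sum to all blocks with keys $\mathbf k$ and applies the law of total probability.

Let $R_n$ be the last ratio in (7), evaluated at the random sequences. By (P2) and the law of large numbers,
$$\frac1n\log R_n\longrightarrow H(S|K)+H(Y|X)-H(Y|KC)=H(S|K)-I(X;Y|KC)$$
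in probability. The limit is negative by (6). Hence $P(E_J)\le\mathbb E\min\{1,R_n\}\to0$. ∎

## Appendix B: Proof of Lemma 1

Write $m=\log q$.

**The inequalities hold.** The sources are pairwise independent, so all the $W$'s are constant. Take the $U$'s constant, let $Z_i=(S_i,V_i)$, and let the $M_i$ be fresh independent fair bits. Then $Y'=(S_1-S_2,V_1-V_2)$.

Consider any of (2)–(5) with $\mathcal A\subseteq\{1,2,3\}$. Let $\mathcal I$ be the set of indices $i$ for which $S_i$ or $T_i$ is conditioned on. The left-hand side is $H(S|S_{\mathcal I})$. The right-hand side is $H(Y'|S_{\mathcal I}V_{\mathcal I})+r\delta$, where $r\ge1$ is the number of inputs not conditioned on. As $q$ is odd, $(1,-1)$ is not a multiple of $\ell_1$, $\ell_2$ or $\ell_3$. This gives the following values.

| Size of $\mathcal I$ | $0$ | $1$ | $2$ or $3$ |
|---|---|---|---|
| Left-hand side | $2m$ | $m$ | $0$ |
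| Right-hand side | $2m+r\delta$ | $2m+r\delta$ | $r\delta$ |

All these inequalities are strict.

**No code is reliable.** Take any code of any length $n$, with error probability $P_e$. Put $\eta=h(P_e)+2mP_e$, where $h$ is the binary entropy function, and put $\gamma=\eta+3\delta$.

Fano's inequality gives $H(\mathbf S|\mathbf Y)\le n\eta$. The erasure pattern is independent of $(\mathbf S,\mathbf Y')$, and on average $3n\delta$ bits are unerased. So $I(\mathbf S;\mathbf Y''|\mathbf Y')\le3n\delta$, and
$$H(\mathbf S|\mathbf Y')\le n\gamma.\tag{8}$$

Let $\epsilon_t$ be the probability that $Z_1+Z_2\ne Z_3$ at time $t$. Since $H(\mathbf Y')\le2mn=H(\mathbf S)$,
$$2m\sum_{t=1}^n\epsilon_t=H(\mathbf Y'|\mathbf S)\le H(\mathbf S|\mathbf Y')\le n\gamma.\tag{9}$$

We now use an exchange argument familiar from linearity testing [14]. Let $\mathbf N$ be uniform on $\mathbb F_q^n$ and independent of everything else. Put $\tilde{\mathbf S}_i=\mathbf S_i+\mathbf N$ for $i=1,2$. The pairs $(\mathbf S_1,\tilde{\mathbf S}_2)$ and $(\tilde{\mathbf S}_1,\mathbf S_2)$ have the same sum, and each has the law of $(\mathbf S_1,\mathbf S_2)$.

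Fix $t$, and let $\phi_i(\mathbf s_i)$ be the value of $Z_i$ sent at time $t$. With probability at least $1-2\epsilon_t$,
$$\phi_1(\mathbf S_1)+\phi_2(\tilde{\mathbf S}_2)=\phi_3(\mathbf S_1+\mathbf S_2+\mathbf N)=\phi_1(\tilde{\mathbf S}_1)+\phi_2(\mathbf S_2).$$
Consequently, with probability at least $1-3\epsilon_t$,
$$Y'_t=\phi_1(\mathbf S_1)-\phi_2(\mathbf S_2)=\phi_1(\tilde{\mathbf S}_1)-\phi_2(\tilde{\mathbf S}_2).$$
Fano's inequality yields $H(Y'_t|\tilde{\mathbf S}_1\tilde{\mathbf S}_2)\le1+6m\epsilon_t$.

Given $(\tilde{\mathbf S}_1,\tilde{\mathbf S}_2)$, the source is uniform over $q^n$ blocks. Using (8) and (9),
$$nm=H(\mathbf S|\tilde{\mathbf S}_1\tilde{\mathbf S}_2)\le\sum_{t=1}^nH(Y'_t|\tilde{\mathbf S}_1\tilde{\mathbf S}_2)+H(\mathbf S|\mathbf Y')\le n(1+4\gamma).$$
Thus $\log3\le m\le\frac32+4\eta$, so $\eta>0.02$. It follows that $P_e$ is bounded away from zero, uniformly in $n$ and in the code. ∎

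## Appendix C: Proof of Lemma 2

Take $X_1=U_{123}$ uniform on $\mathbb F_q^4$, with the other $U$'s and inputs constant. Each $S_i$ determines $S$, and so does $W_{123}$. Hence the left-hand sides of (2)–(4) vanish. The right-hand side of (5) equals $2\log q=H(S)$ for every $\mathcal A$. All the weak inequalities therefore hold.

For any $n$, the probability that exactly half of the symbols are erased is at most $1/2$. By symmetry, more than half are erased with probability at least $1/4$. Given such an erasure pattern, there are at most $q^{2n-2}$ possible outputs, while the source is uniform over $q^{2n}$ blocks. The decoder then errs with probability at least $1-q^{-2}\ge3/4$. Hence $P_e\ge3/16$. ∎

## References

[1] T. M. Cover, A. El Gamal and M. Salehi, "Multiple access channels with arbitrarily correlated sources," *IEEE Trans. Inf. Theory*, vol. 26, no. 6, pp. 648–657, 1980.

[2] G. Dueck, "A note on the multiple access channel with correlated sources," *IEEE Trans. Inf. Theory*, vol. 27, no. 2, pp. 232–235, 1981.

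[3] M. Heidari, F. Shirani and S. S. Pradhan, "New sufficient conditions for multiple-access channel with correlated sources," in *Proc. IEEE ISIT*, 2016, pp. 2019–2023. Numbering follows arXiv:1603.05274.

[4] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, no. 2, pp. 219–221, 1979.

[5] M. Heidari and S. S. Pradhan, "Structured mappings and conferencing common information for multiple-access channels," arXiv:1905.04760, 2019.

[6] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[7] Y. Polyanskiy, H. V. Poor and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, pp. 2307–2359, 2010.

[8] A. Rezazadeh, J. Font-Segura, A. Martinez and A. Guillén i Fàbregas, "Joint source-channel coding for the multiple-access channel with correlated sources," arXiv:1901.05778, 2019.

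[9] M. H. Yassaee, M. R. Aref and A. Gohari, "A technique for deriving one-shot achievability results in network information theory," arXiv:1303.0696, 2013.

[10] N. Elkayam and M. Feder, "One-shot information theory via the pairwise error probability: Lossy, joint source-channel, erasure, and multiuser coding," arXiv:2608.15169, 2026.

[11] S. Yang, Y. Chen and P. Qiu, "Linear-codes-based lossless joint source-channel coding for multiple-access channels," arXiv:cs/0611146, 2006.

[12] S. H. Lim, C. Feng, A. Pastore, B. Nazer and M. Gastpar, "Towards an algebraic network information theory: Simultaneous joint typicality decoding," arXiv:1901.03274, 2019.

[13] H. S. Witsenhausen, "On sequences of pairs of dependent random variables," *SIAM J. Appl. Math.*, vol. 28, no. 1, pp. 100–113, 1975.

[14] M. Blum, M. Luby and R. Rubinfeld, "Self-testing/correcting with applications to numerical problems," *J. Comput. Syst. Sci.*, vol. 47, no. 3, pp. 549–595, 1993.
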